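# The Price of Planarization in Domino-Parity Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford (2000) separates domino-parity inequalities in polynomial time at points of the subtour-elimination polytope that have planar support. To treat other points, Cook et al. (2007) delete edges of small value until the support is planar. We determine the worst-case cost of this step. Given a point of the polytope and a set of edges of total value at most $\varepsilon$ whose deletion makes its support planar, we find in polynomial time a domino-parity inequality whose violation is within $\varepsilon$ of the maximum. Unless P = NP, this guarantee is best possible for every fixed rational $\varepsilon\in(0,1]$. Indeed, for fixed $0<\gamma<\varepsilon$ it is NP-hard, under Turing reductions, to find *any* violated domino-parity inequality at such a point, even when one is promised to be violated by at least $\gamma$. For $\gamma\ge\varepsilon$ the same task takes polynomial time.

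*Key words:* traveling salesman problem; cutting planes; planar graphs; hardness of approximation

## 1. Introduction

In the symmetric *traveling salesman problem* (TSP) we seek a cheapest Hamiltonian cycle in a complete graph $G=(V,E)$ on $n$ nodes. Exact codes follow Dantzig et al. (1954) in solving a linear-programming (LP) relaxation and then searching for valid inequalities that its solution $x$ violates. How hard this search is can depend on the *support graph* $G^*=(V,E^*)$, formed by the edges with $x_e>0$.

Letchford (2000), extending work of Fleischer and Tardos (1999), introduced the *domino-parity* (DP) inequalities, which include the comb inequalities. He showed that a most violated one can be found in polynomial time if $x$ lies in the subtour-elimination polytope and $G^*$ is planar. Planarity often fails in practice. Boyd et al. (2007) restored it by shrinking nodes, and Cook et al. (2007) automated this process and added a second method, *edge elimination*, which deletes edges of small value and runs Letchford's algorithm on what remains. Cook et al. report that the total deleted value is usually small, and they expect a nearby planar graph to yield good cutting planes. They prove no guarantee, and they single out the choice of a planar substitute as a subject for further study.

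Without planarity, polynomial-time algorithms are known for maximally violated mod-$k$ cuts (Caprara et al. 2000) and for simple DP inequalities (Fleischer et al. 2006). Finet and Drouin-Touchette (2026) recently proved that comb separation is NP-hard. They point out that hardness need not pass to a larger class, and they make no claim for DP inequalities. Their points are half-integral, so their construction also does not reach the case in which the deleted value is small.

In this paper we find the exact limit of the planarization approach, for points of the subtour-elimination polytope. Violations at such points are at most 1. If the deleted edges have total value at most $\varepsilon$, then a modified form of edge elimination loses at most $\varepsilon$ in violation, however many edges are deleted. Our main result is a matching lower bound for each fixed $\varepsilon\in(0,1]$: unless P = NP, no polynomial-time algorithm can be sure to find a violated DP inequality when the promised violation is a constant smaller than $\varepsilon$. The algorithm may inspect all of $x$, so the bound covers every polynomial-time combination of deleting, shrinking, and tightening. With $\varepsilon=1$ it shows that DP separation is hard even in the presence of an inequality with violation arbitrarily close to 1.

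Section 2 gives the definitions and states the theorem, and Section 3 presents the algorithm. The lower bound rests on a hard path problem, treated in Section 4, and on a family of fractional points with adjustable edge values, built in Section 5. These are combined in Section 6.

## 2. DP Inequalities and the Main Result

We write $\delta(S)$ for the set of edges leaving $S$, $E(S:T)$ for the set of edges between disjoint sets $S$ and $T$, and $x(F)=\sum_{e\in F}x_e$. Symmetric difference is denoted by $\Delta$. The *subtour-elimination polytope* $\mathrm{SEP}(n)$ consists of all $x\ge0$ with $x(\delta(\{v\}))=2$ for $v\in V$ and $x(\delta(S))\ge2$ for $\varnothing\ne S\subsetneq V$. A set $S$ is *tight* if $x(\delta(S))=2$.

A *domino* is a pair $\{A,B\}$ of disjoint nonempty node sets such that $C=V\setminus(A\cup B)$ is nonempty. We call $A,B,C$ its *parts*. Its *weight* is

$$w_x(A,B)=x(\delta(A\cup B))+x(E(A:B))-3=\tfrac12\sum_{S\in\{A,B,C\}}\big(x(\delta(S))-2\big).$$

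On $\mathrm{SEP}(n)$ the weight is nonnegative, and it is zero exactly when all three parts are tight.

A *DP inequality* $I$ is given by a *handle* $H\subseteq V$ and a family of dominoes $\{A_i,B_i\}$ of odd cardinality. Let $F$ be the symmetric difference of $\delta(H)$ and all the sets $E(A_i:B_i)$. The inequality is

$$\sigma_I(x):=x(F)+\sum_i w_x(A_i,B_i)\ \ge\ 1 .$$

It holds for all tours (Letchford 2000). Its *violation* is $1-\sigma_I(x)$. Note that $\sigma_I$ is an affine function that is nonnegative on $\mathrm{SEP}(n)$.

We use two standard operations (see Cook et al. 2007, Section 3.1). Removing two copies of a domino preserves $F$ and does not increase $\sigma_I$ on $\mathrm{SEP}(n)$, so we may assume that no domino is repeated. *Rotating* a domino, that is, replacing $\{A,B\}$ by $\{A,C\}$ and $H$ by $H\Delta A$, changes neither $F$ nor $\sigma_I$.

For $x\in\mathrm{SEP}(n)$, let $\lambda(x)$ be the maximum violation of a DP inequality. The *trivial* inequality, with empty handle and a single domino $\{\{u\},\{v\}\}$, has violation zero. Hence $0\le\lambda(x)\le1$. A set $D\subseteq E^*$ is *planarizing* if $G^*-D$ is planar. For rational constants $\varepsilon\ge0$ and $0<\gamma\le1$ we consider the following problem.

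> $\mathrm{DP}(\varepsilon,\gamma)$. Given a rational $x\in\mathrm{SEP}(n)$ with $\lambda(x)\ge\gamma$ and a planarizing set $D$ with $x(D)\le\varepsilon$, find a DP inequality violated by $x$.

**Theorem 1.**

*(a) Given a rational $x\in\mathrm{SEP}(n)$ and a planarizing set $D$, one can find in polynomial time a DP inequality with violation at least $\lambda(x)-x(D)$.*

*(b) If $\gamma\ge\min\{\varepsilon,1\}$, then $\mathrm{DP}(\varepsilon,\gamma)$ is solvable in polynomial time.*

*(c) If $\gamma<\min\{\varepsilon,1\}$, then $\mathrm{DP}(\varepsilon,\gamma)$ is NP-hard under Turing reductions.*

Letchford's theorem is the case $D=\varnothing$ of (a). Part (c) shows that (a) is optimal. If $0<\varepsilon\le1$ and an algorithm loses at most a constant $\theta<\varepsilon$ whenever $x(D)\le\varepsilon$, then it solves $\mathrm{DP}(\varepsilon,\gamma)$ for $\theta<\gamma<\varepsilon$.

## 3. Separation After Edge Elimination

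Cook et al. (2007) choose and weigh their dominoes after the edges have been deleted. A deleted edge may, however, contribute to many dominoes of one inequality. We instead choose and weigh the dominoes in the original graph, and use the planar graph only to assemble them. The error is then confined to $F$, where each edge counts at most once.

Put $d=x(D)$. If $d\ge1$, the trivial inequality satisfies Theorem 1(a), so in Sections 3.1 and 3.2 we assume $d<1$. The graph $P=G^*-D$ is then connected. Fix a planar embedding of $P$. For $X\subseteq E$, let $\partial X$ be the set of dual nodes that have odd degree in the dual of $X\cap E(P)$. We have $\partial(X\Delta X')=\partial X\,\Delta\,\partial X'$. By planar duality, $\partial X=\varnothing$ if and only if $X$ agrees on $E(P)$ with some $\delta(H)$.

### 3.1. Light Dominoes

Each part $S$ of a domino of weight less than 1 satisfies $x(\delta(S))<4$. All cuts of value at most twice the minimum in a connected weighted graph can be listed in polynomial time (Nagamochi et al. 1997). By trying pairs of such cuts, we can list all dominoes of weight less than 1 in polynomial time. Call a domino *light* if its weight is less than $1-d$.

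**Lemma 2.** *If $\{A,B\}$ is light, then $|\partial E(A:B)|\in\{0,2\}$.*

*Proof.* Each part induces a connected subgraph of $P$. Otherwise we could divide a part into two nonempty sets with no edge of $P$ between them. Adding the subtour constraints of the four resulting sets would give $8\le2(w_x(A,B)+3+d)$, contradicting lightness.

Let $\Theta$ be the dual subgraph formed by the edges of $P$ that join different parts. The edge sets in $\Theta$ with all degrees even correspond to cuts of $P$ that split no part. Thus the cycle space of $\Theta$ has dimension at most 2. Every edge of $\Theta$ lies in the dual of $\delta(A)$ or $\delta(B)$, so every node of $\Theta$ has degree at least 2.

The sets $E(A:B)$, $E(A:C)$, and $E(B:C)$ are disjoint, and the union of any two is a cut. They therefore have the same image under $\partial$, and each node in this image has degree at least 3 in $\Theta$. It follows that

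$$2\ \ge\ |E(\Theta)|-|V(\Theta)|+1\ \ge\ \tfrac12|\partial E(A:B)|+1 .$$

Since $|\partial E(A:B)|$ is even, the lemma follows. □

### 3.2. Assembling an Inequality

Following Letchford (2000), we form a multigraph $M$ on the dual nodes. Each $e\in E(P)$ contributes its dual edge, which is called *even* and has weight $x_e$. Each light domino contributes an *odd* edge of weight $w_x(A,B)$. This edge joins the two nodes of $\partial E(A:B)$, or is a loop at an arbitrary node if that set is empty.

Call $K\subseteq E(M)$ *admissible* if all its degrees are even and it contains an odd number of odd edges. By duality, the dominoes of an admissible set $K$ have a handle for which $F\cap E(P)$ corresponds exactly to the even edges of $K$. This handle is unique up to complementation and is found by a search of $P$. The resulting inequality $I(K)$ satisfies

$$\sigma_{I(K)}(x)=\mathrm{weight}(K)+x(F\cap D).\tag{1}$$

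Conversely, every DP inequality whose dominoes are distinct and light has the form $I(K)$.

**Algorithm 1.** Edge Elimination with Original Weights

1. List the light dominoes of $x$ and build $M$.
2. Find a minimum-weight cycle $K$ of $M$ with an odd number of odd edges.
3. If $K$ exists and $I(K)$ is violated, return $I(K)$. Otherwise return the trivial inequality.

Step 2 is the usual shortest-path computation in a two-fold cover of $M$ (Barahona and Mahjoub 1986).

*Proof of Theorem 1(a).* We may assume $\lambda(x)>d$. A most violated inequality has $\sigma_I(x)<1-d$, so all its dominoes are light. By (1), some admissible set has weight at most $1-\lambda(x)$. This set decomposes into cycles, one of which has an odd number of odd edges. Since weights are nonnegative, the cycle $K$ found in Step 2 has weight at most $1-\lambda(x)$. By (1) again, $I(K)$ has violation at least $\lambda(x)-d$. □

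### 3.3. The Boundary Case

*Proof of Theorem 1(b).* By part (a), only the case $\lambda(x)=\min\{d,1\}>0$ remains. Let $I^*$ be a most violated inequality, with edge set $F^*$. We run two further tests in addition to Algorithm 1.

First, for each domino $T$ of weight less than 1, we look for an inequality with $x(F)=0$ that uses $T$ and an even number of dominoes of weight zero. As in Caprara et al. (2000), this is a linear system over GF(2). The unknowns indicate the handle and the chosen dominoes, and there is one equation for each edge of $E^*$ and one for the parity. Any solution is violated. The test succeeds if $I^*$ has a domino of weight $1-\lambda(x)$, and in particular if $\lambda(x)=1$.

Otherwise $\lambda(x)=d<1$ and all dominoes of $I^*$ are light, so $I^*=I(K^*)$ for an admissible $K^*$. If $F^*$ meets $D$, then $\mathrm{weight}(K^*)<1-d$ and Algorithm 1 returns a violated inequality. So suppose $F^*\cap D=\varnothing$.

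For the second test, fix any $e\in D$ and a cycle $\Pi$ consisting of $e$ and a path of $P$. Every cut meets $\Pi$ in an even number of edges. Hence $e$ belongs to the set $F$ of $I(K)$ exactly when

$$|F\cap(\Pi\setminus\{e\})|+\sum_i|E(A_i:B_i)\cap\Pi|$$

is odd, and this quantity is a sum of fixed contributions from the edges of $K$. We can therefore give each edge of $M$ a type in $\mathbb Z_2^2$ so that the admissible sets with $e\notin F$ are the sets with even degrees and a prescribed total type.

A minimal such set is a union of cycles with linearly independent types, and so of at most two cycles. Shortest paths in a four-fold cover of $M$ give a shortest closed walk of each type. The best combination of at most two of these walks, reduced modulo 2, is a minimum-weight admissible set $K$ with $e\notin F$. Its weight is at most $\mathrm{weight}(K^*)=1-d$. By (1), $\sigma_{I(K)}(x)\le1-x_e<1$. □

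## 4. A Labeled-Path Problem

A *labeled network* is a connected graph $\Gamma$ with distinct terminals $s,t$, edge lengths $c_f\in[0,1]$, and a set $U$ of labels with positive weights $\rho_u$ that sum to 1. Each edge carries at most one label, and $L(J)$ denotes the set of labels carried by an edge set $J$. An *$s$–$t$ join* is an edge set whose nodes of odd degree are exactly $s$ and $t$.

**Theorem 3.** *Fix a rational $\eta\in(0,1)$. From a 3-SAT formula one can build in polynomial time a labeled network with the following properties.*

*(i) If the formula is satisfiable, then some $s$–$t$ path of length $\eta$ carries every label exactly once.*

*(ii) If it is not, then $\rho(L(J))\le c(J)$ for every $s$–$t$ join $J$.*

The proof starts from a set system of the kind used by Lund and Yannakakis (1994). We amplify its gap by recursive composition, an idea used for group Steiner trees by Halperin and Krauthgamer (2003). We place labels at every level of the recursion in order to control the cycles that a join may contain. Set

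$$\tau=\lceil 2/\eta\rceil,\qquad \kappa=2^{-2\tau-1},\qquad k=\tau/\kappa .$$

### 4.1. The Set System

A *label-cover instance* is a bipartite graph without isolated nodes, with a map $\varphi_e:\Sigma\to\Sigma$ for each edge $e$. An *assignment* gives each node $v$ a value $a_v\in\Sigma$. It satisfies the edge $e$ with left end $v$ and right end $v'$ if $\varphi_e(a_v)=a_{v'}$. For each $\beta>0$ there are a fixed alphabet $\Sigma$ and a polynomial-time reduction from 3-SAT such that all edges can be satisfied if the formula is satisfiable, and at most a fraction $\beta$ otherwise (Arora et al. 1998, Raz 1998). We take $\beta=1/(2\tau^2)$.

Let $X$ be the set of pairs $(e,\xi)$, where $e$ is an edge and $\xi\in\{0,1\}^\Sigma$, and put $N=|X|$. For a node $v$ and a value $a$, let $S(v,a)$ consist of the pairs $(e,\xi)$ such that $e$ is incident with $v$ and

- $\xi_{\varphi_e(a)}=1$, if $v$ is a left node;
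- $\xi_a=0$, if $v$ is a right node.

An assignment *selects* the sets $S(v,a_v)$. Their sizes always sum to $N$. If the assignment satisfies all edges, they partition $X$.

**Claim 1.** *If the formula is unsatisfiable, then the sets selected by any $\tau$ or fewer assignments leave at least $\kappa N$ elements of $X$ uncovered.*

*Proof.* Combine the left half of one assignment with the right half of another, or of the same one, in all possible ways. Together these combinations satisfy at most a fraction $\tau^2\beta=1/2$ of the edges. For any other edge $e$, the projected left values are disjoint from the right values. The pair $(e,\xi)$ is uncovered if $\xi$ is 0 on the former and 1 on the latter, which holds for at least a fraction $2^{-2\tau}$ of all $\xi$. □

### 4.2. The Network

For each word $u$ over $X$ with $|u|\le k$ we define a two-terminal network $\Gamma(u)$. If $|u|=k$, it is one unlabeled edge of length $\eta N^{-k}$. For nonempty $u$, a *block of type $u$* is an edge of length zero with label $u$, followed in series by a copy of $\Gamma(u)$. If $|u|<k$, we build $\Gamma(u)$ as follows.

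1. For each $v$ and $a$, put in series one new block of type $uy$ for every $y\in S(v,a)$.
2. For each $v$, put these $|\Sigma|$ chains in parallel.
3. Put the resulting networks, one for each $v$, in series.

Let $\Gamma$ be the network of the empty word, with terminals $s$ and $t$. It has $O((|\Sigma|N)^k)$ edges, a polynomial number. The labels are the words with $1\le|u|\le k$, and their weights are $\rho_u=N^{-|u|}/k$.

If $|u|<k$, a path between the terminals of $\Gamma(u)$ chooses an assignment. It passes through $N$ blocks, one of type $uy$ for each occurrence of $y$ in a selected set. By induction its length is $\eta N^{-|u|}$. Choosing an assignment that satisfies all edges in every copy proves Theorem 3(i).

For (ii), assume the formula is unsatisfiable. A *traversal* is a path between the terminals of a block, within that block.

**Claim 2.** *Every traversal $\Pi$ satisfies $\rho(L(\Pi))\le c(\Pi)$.*

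*Proof.* Let the block have type $u$, with $|u|=j\ge1$, so that $c(\Pi)=\eta N^{-j}$. Choose $y_1,\dots,y_{k-j}\in X$ independently and uniformly. Let $Y_i$ count the edges of $\Pi$ labeled $uy_1\cdots y_i$. Then $Y_0=1$.

Condition on $y_1,\dots,y_i$, where $i<k-j$. Each of the $Y_i$ edges is followed on $\Pi$ by a path through a copy of $\Gamma(uy_1\cdots y_i)$, and so determines an assignment. The variable $Y_{i+1}$ counts, with multiplicity, the sets selected by these assignments that contain $y_{i+1}$. Thus $(Y_i)$ is a nonnegative martingale. Moreover, if $1\le Y_i\le\tau$, then Claim 1 shows that $Y_{i+1}=0$ with probability at least $\kappa$.

By the maximal inequality, the martingale exceeds $\tau$ at some time with probability at most $1/\tau$. It stays in $[1,\tau]$ up to time $i$ with probability at most $(1-\kappa)^i$, and it never leaves zero. Therefore

$$\rho(L(\Pi))=\frac{N^{-j}}{k}\sum_{i=0}^{k-j}\Pr[Y_i>0]\le\frac{N^{-j}}{k}\Big(\frac k\tau+\frac1\kappa\Big)=\frac{2N^{-j}}{\tau}\le c(\Pi).\qquad\square$$

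**Claim 3.** *An edge set of $\Gamma(u)$ with even degree at every nonterminal node is an edge-disjoint union of traversals, provided $|u|<k$.*

*Proof.* Restrict the set to one of the blocks of type $uy$ from which $\Gamma(u)$ is built. The restriction either has all degrees even or is a join of the block's terminals. In the second case, remove a traversal from it. What remains has all degrees even, so it avoids the first edge of the block and lies in the copy of $\Gamma(uy)$. It is empty if $|uy|=k$, and otherwise we apply induction. □

Length is additive over disjoint edge sets and $\rho(L(\cdot))$ is subadditive. Claims 2 and 3 therefore give (ii), completing the proof of Theorem 3.

## 5. Points with Switches

We next construct points of $\mathrm{SEP}(n)$ at which all DP inequalities can be controlled. Our treatment of half-integral points parallels that of Finet and Drouin-Touchette (2026) for combs. They too join well-connected subgraphs by ladders with four outgoing edges, and confine the teeth of a violated comb by classifying tight sets. Here we must also allow overlapping dominoes and arbitrary edge values, and we handle the latter by passing to convex combinations.

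### 5.1. The Construction

A *switch system* consists of *hubs* and *devices*. Each device has two states, 0 and 1, and is of one of three kinds.

- A *fixed link* on hubs $R_1,R_2$ joins them in both states.
- A *variable link* on $R_1,R_2$ joins them in state 1 and joins nothing in state 0.
- A *crossover* on $R_1,R_2,R_3,R_4$ joins $R_1,R_2$ in state 0 and $R_3,R_4$ in state 1.

The hubs of a device need not be distinct. Variable links and crossovers are called *switches*, and they form a set $\mathcal G$. We require that there be at least two hubs, and that the fixed links form a 4-edge-connected multigraph on the hubs.

For $\ell\in[0,1]^{\mathcal G}$ we define a vector $x(\ell)$. Edges not mentioned below have value zero.

*Hubs.* A hub has one *port* for each attachment of a device, and hence at least four ports. Number them cyclically. For each port $i$ the hub has four nodes $p_i,q_i,r_i,m_i$, and the edges

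$$r_iq_{i+1},\quad r_im_i,\quad m_iq_{i+1},\quad m_im_{i+1}\tag{2}$$

have value $1/2$. Exactly one device edge ends at $p_i$. If its value, called the *load* of the port, is $y$, we set

$$x_{p_iq_i}=x_{p_ir_i}=1-y/2,\qquad x_{q_ir_i}=y/2 .$$

The nodes $q_i,r_i,m_i$, over all $i$, form the *core* of the hub, which is connected by the edges (2). A hub has a planar drawing with the nodes $p_i$ in cyclic order on the outer face: draw the cycle $m_1m_2\cdots$ inside the cycle $q_1r_1q_2r_2\cdots$, and place $p_i$ outside the edge $q_ir_i$.

*Links.* A link $g$ is a single edge between the $p$-nodes of its two ports. It has value 1 if fixed and $\ell_g$ if variable.

*Crossovers.* A crossover $g$ has four new nodes $z_1,\dots,z_4$, with

$$x_{z_2z_3}=x_{z_4z_1}=1,\qquad x_{z_1z_2}=\ell_g,\qquad x_{z_3z_4}=1-\ell_g .$$

A *leg* joins $z_j$ to the $p$-node of its port at $R_j$. Legs 1 and 2 have value $1-\ell_g$, and legs 3 and 4 have value $\ell_g$.

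The map $\ell\mapsto x(\ell)$ is affine, and $x(\ell)$ satisfies the degree equations. For a device $g$, let $V_g$ consist of the nodes $p_i,q_i,r_i$ of its ports, together with its $z$-nodes if it has any. The sets $V_g$ are disjoint.

For $\omega\in\{0,1\}^{\mathcal G}$ the point $x(\omega)$ is half-integral. A *1-path* is a path, possibly a single node, all of whose edges have value 1. The edges of value 1 in $x(\omega)$ form disjoint paths of two kinds:

- the path $q_ip_ir_i$ at each port of load 0;
- for each device that joins two hubs in its current state, a path between the $p$-nodes of its two ports of load 1.

Each such path has at most six nodes and lies in one set $V_g$.

### 5.2. Tight Sets

**Lemma 4.** *For $\omega\in\{0,1\}^{\mathcal G}$ we have $x(\omega)\in\mathrm{SEP}(n)$, and every tight set or its complement is the node set of a 1-path. Consequently $x(\ell)\in\mathrm{SEP}(n)$ for all $\ell\in[0,1]^{\mathcal G}$.*

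*Proof.* The *core graph* of a hub has the edges (2), together with edges $q_ir_i$ of value 1. Its *cells* are the sets $\{m_i\}$ and $\{q_i,r_i\}$. A cut of the core graph with one side inside a cell has value 2. We first show that all its other cuts have value greater than 2.

If each side meets at least two cells, we can choose four distinct cells, two meeting each side. When a cell is split, moving either of its nodes across the cut does not increase the value. We may therefore assume that each side is a union of at least two cells. Contracting the cells gives the square of an even cycle of length at least 8, with all edge values $1/2$. If one side is a single arc of the cycle, six edges are cut. If it consists of three or more arcs, at least six edges are cut. If it consists of two arcs, four cycle edges are cut, and so is some chord, since otherwise the two sides would alternate around the cycle. In each case the value exceeds 2.

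Now write $x=x(\omega)$, and let $\varnothing\ne S\subsetneq V$ satisfy $x(\delta(S))\le2$. Note that if $S$ separates $q_i$ from $r_i$, then the triangle $p_iq_ir_i$ contributes exactly 1 to $x(\delta(S))$. Thus the edges of a hub contribute at least the value of the corresponding cut in its core graph.

Suppose first that $S$ splits some core. After complementing $S$ if necessary, its intersection with that core lies in a cell $\Lambda$. Edges with an end in $\Lambda$ already contribute 2 to $x(\delta(S))$. Hence $S$ is tight and no other support edge is cut. The support graph with $\Lambda$ deleted is connected, except that $p_i$ is isolated when $\Lambda=\{q_i,r_i\}$ and port $i$ has load 0. Indeed, the rest of the core remains connected within its hub, and at most one port is cut off from its hub. Therefore $S\subseteq\Lambda$, or $S\subseteq\{q_i,p_i,r_i\}$ with port $i$ of load 0. The set $\{q_i,r_i\}$ is not tight, and each remaining possibility is the node set of a 1-path.

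Suppose next that $S$ splits no core. If two cores lie on opposite sides, then at least four fixed links join opposite sides. Each of them, together with the triangles of its two ports, contributes at least 1 to $x(\delta(S))$, which is impossible. So we may assume that $S$ avoids all cores. The nodes outside the cores induce disjoint 1-paths in the support graph. By the degree equations, each component induced by $S$ contributes exactly 2. Hence there is only one component, and $S$ is tight.

The last assertion follows by convexity. □

### 5.3. Violated Inequalities

A *coloring* is a map $h$ from the hubs to $\mathbb Z_2$. For a device $g$ and a state $j$, let $h_g(j)\in\mathbb Z_2$ be the sum of the colors of the two hubs that $g$ joins in state $j$, or zero if it joins none. Define

$$\pi(h)=\sum_{\text{devices }g}h_g(0),\qquad Z(h)=\{g\in\mathcal G:\ h_g(0)\ne h_g(1)\}.$$

We call $h$ *odd* if $\pi(h)=1$, and we call the switches in $Z(h)$ *active*. Both maps are linear: $\pi(h+h')=\pi(h)+\pi(h')$ and $Z(h+h')=Z(h)\Delta Z(h')$.

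**Lemma 5.** *If $h$ is odd and has no active crossover, then there is a DP inequality $I$ with $\sigma_I(x(\ell))=\ell(Z(h))$ for all $\ell$.*

*Proof.* Give every node of a hub the color of that hub, and give node $z_j$ of a crossover the color of $R_j$. Let $H$ be the set of nodes of color 1. Choose dominoes as follows.

- For each fixed link whose ends $p,p'$ differ in color, take $\{\{p\},\{p'\}\}$.
- At a crossover with $h(R_1)\ne h(R_2)$, take $\{\{z_1,z_4\},\{z_2,z_3\}\}$.
- At a crossover with $h(R_1)\ne h(R_4)$, take $\{\{z_1\},\{z_4\}\}$ and $\{\{z_2\},\{z_3\}\}$.

All these dominoes have weight zero, and their number has parity $\pi(h)$. Since no crossover is active, opposite edges of a cycle $z_1z_2z_3z_4$ are either both in $\delta(H)$ or both outside it. The dominoes thus cancel all edges of $\delta(H)$ in fixed links and crossovers. The only edges of the construction left in $F$ are the active variable links. □

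**Lemma 6.** *If $x(\ell)$ violates a DP inequality $I$, then there are a coloring $h$ and a set $W\subseteq Z(h)$ such that $\pi(h)+|W|$ is odd and*

$$\sigma_I(x(\ell))\ \ge\ \ell(Z(h)\setminus W)+\sum_{g\in W}(1-\ell_g).\tag{3}$$

*Proof.* We first observe that $\sigma_I$ is integral at every half-integral point $x$ of $\mathrm{SEP}(n)$. Its constant term is an integer. Modulo 2, its coefficient vector is the incidence vector of the symmetric difference of $\delta(H)$ and the sets $\delta(A_i\cup B_i)$, which has the form $\delta(H')$. So $\sigma_I(x)$ differs by an integer from $x(\delta(H'))$, and the latter is an integer by the degree equations.

Now $x(\ell)$ is a convex combination of the points $x(\omega)$, at each of which $\sigma_I$ is a nonnegative integer. Hence $\sigma_I(x(\omega))=0$ for some $\omega$. At this point $F$ contains no support edge, and every part of every domino is tight.

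By Lemma 4, each part has at most 6 or at least $n-6$ nodes. Since $n\ge32$, each domino has exactly one large part. Rotate the dominoes so that this part is $C$, and let $H$ be the resulting handle. For each domino, $A$, $B$, and $A\cup B$ are node sets of 1-paths, and tightness gives $E(A:B)$ total value 1. Thus $A\cup B$ lies in one set $V_g$, and the only support edge in $E(A:B)$ is an edge of value 1. Let $n_g$ be the number of dominoes with $A\cup B\subseteq V_g$.

A support edge of $x(\omega)$ lies in $\delta(H)$ exactly when it lies in an odd number of the sets $E(A_i:B_i)$. In particular, no edge of value $1/2$ lies in $\delta(H)$. Each core is therefore inside or outside $H$, and we give its hub color 1 or 0 accordingly. This defines $h$. The $p$-node of a port of load 1 is on the same side as its core.

The number of edges of $\delta(H)$ of value 1 within $V_g$ has the parity of $n_g$. A path $q_ip_ir_i$ contains an even number of them, and a path joining two hubs contains an odd number exactly when their colors differ. Taking $\omega_g=0$ for fixed links, we obtain

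$$n_g\equiv h_g(\omega_g)\pmod 2\qquad\text{for every device }g.\tag{4}$$

Let $W=\{g\in Z(h):\omega_g=1\}$. The number of dominoes is odd, so summing (4) shows that $\pi(h)+|W|$ is odd.

For a switch $g$, let $\omega^g$ be $\omega$ with the state of $g$ reversed. Suppose that $\sigma_I(x(\omega^g))=0$. The argument above then applies to $\omega^g$ as well. No further rotation is needed, since the large parts are the same, so $H$, $h$, and $n_g$ are unchanged. Equation (4) for both $\omega$ and $\omega^g$ gives $h_g(0)=h_g(1)$. It follows that $\sigma_I(x(\omega^g))\ge1$ for every active $g$.

Finally, $\sigma_I(x(\cdot))$ is affine and vanishes at $\omega$, so

$$\sigma_I(x(\ell))=\sum_{g\in\mathcal G}|\ell_g-\omega_g|\;\sigma_I(x(\omega^g))\ \ge\sum_{g\in Z(h)}|\ell_g-\omega_g| .$$

This is (3). □

Our reduction will directly control only the case $W=\varnothing$ of (3). The next lemma shows that a suitable choice of $\ell$ takes care of all other cases.

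**Lemma 7.** *Let $b\in[0,1]^{\mathcal G}$ satisfy $b(Z(h))\ge1$ for every odd coloring $h$. Then there is a vector $\ell$ with $0\le\ell\le b$ such that $x(\ell)$ satisfies all DP inequalities.*

*Proof.* Choose $\ell$ to minimize $\ell(\mathcal G)$ subject to $0\le\ell\le b$ and $\ell(Z(h))\ge1$ for all odd $h$. By minimality, for each $g$ with $\ell_g>0$ there is an odd coloring $h^{(g)}$ with $g\in Z(h^{(g)})$ and $\ell(Z(h^{(g)}))=1$.

Suppose that $x(\ell)$ violates $I$, and take $h$ and $W$ from Lemma 6. The right side of (3) is less than 1, so $\ell_g>0$ for all $g\in W$. The coloring $h'=h+\sum_{g\in W}h^{(g)}$ is odd. The set $Z(h')$ is the symmetric difference of $Z(h)\setminus W$ and the sets $Z(h^{(g)})\setminus\{g\}$ for $g\in W$. Hence

$$1\le\ell(Z(h'))\le\ell(Z(h)\setminus W)+\sum_{g\in W}(1-\ell_g)\le\sigma_I(x(\ell))<1,$$

a contradiction. □

## 6. Proof of the Lower Bound

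To prove Theorem 1(c) we may assume $0<\gamma<\varepsilon\le1$. Put $\eta=1-\gamma/\varepsilon$. Given a 3-SAT formula, let $\Gamma$ be the network of Theorem 3, and let $\Gamma^+$ be $\Gamma$ with an extra edge $f_0$ between $s$ and $t$.

### 6.1. A Nearly Planar Layout

For each label take a straight line segment in the plane, called its *gate*, with the gates disjoint. Draw $\Gamma^+$ so that $f_0$ crosses every gate once, each labeled edge crosses the gate of its label once, and the gates are not otherwise met. For example, use the gates $\{i\}\times[-1,1]$ for $i=1,\dots,|U|$, and put all nodes above them. Route $f_0$ along the horizontal axis, and let each labeled edge dip down to cross its own gate.

Edges may cross one another. We use simple polygonal arcs in general position, each with a bounded number of bends, so the number of crossings is polynomial. Regarding the crossings of edges as nodes of degree 4, we obtain a connected plane graph with at least two faces. We call its edges *pieces*. The gates are not part of this graph.

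We define a switch system with one hub for each face, together with a bound $b_g$ for each switch.

1. At each crossing put a crossover, with $R_1,\dots,R_4$ the surrounding faces in cyclic order. Its bound is 1. Put a *mark* on the piece at this crossing that lies between $R_1$ and $R_2$.
2. For each edge $f$ of $\Gamma^+$ choose one piece $e_f$ of $f$, and put a variable link between the faces on its two sides. The bound is $\varepsilon c_f$ for $f\ne f_0$ and $1-\varepsilon$ for $f_0$.
3. For each piece, put fixed links between the faces on its two sides. Their number is four, plus one for each mark on the piece, plus one more if the piece is $e_{f_0}$.
4. For each label $u$, put a variable link between the faces that contain the ends of its gate. Its bound is $\varepsilon\rho_u$.

The dual of a plane graph is connected, so Step 3 provides the required 4-edge-connectivity.

**Claim 4.** *If $0\le\ell\le b$, then the links of Step 4 that have positive value form a planarizing set for $x(\ell)$ of total value at most $\varepsilon$.*

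*Proof.* Their bounds sum to $\varepsilon$. To draw the rest of the graph, represent each hub by a point in its face. Draw each link of Steps 2 and 3 across its piece. Draw each cycle $z_1z_2z_3z_4$ closely around its crossing, with $z_j$ in the corner belonging to $R_j$. Within each face, the links and legs can be continued to the hub without crossings. Number the ports of the hub in the resulting cyclic order, inserting the ports of Step 4 anywhere. Then replace the point by the planar drawing of the hub from Section 5.1. □

From now on the ports are numbered as in this proof. The numbering does not depend on $\ell$.

For an edge set $J$ of $\Gamma$, let $U_{\rm even}(J)$ be the set of labels carried by an even number of edges of $J$, possibly zero.

**Claim 5.** *The values of $b(Z(h))$, over odd colorings $h$ with no active crossover, are exactly the numbers*

$$1-\varepsilon+\varepsilon\,c(J)+\varepsilon\,\rho(U_{\rm even}(J)),\tag{5}$$

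*where $J$ ranges over the $s$–$t$ joins of $\Gamma$.*

*Proof.* Let $\mathrm{bd}(h)$ be the set of pieces with different colors on their two sides. By duality, the sets $\mathrm{bd}(h)$ are exactly the sets of pieces with all degrees even.

In the sum defining $\pi(h)$, each crossover cancels the fixed link added for its mark, and the four basic links on each piece cancel one another. So $h$ is odd if and only if $e_{f_0}\in\mathrm{bd}(h)$.

A crossover is inactive if and only if its marked piece and the opposite piece are both in $\mathrm{bd}(h)$ or both outside it. Since degrees are even, the same then holds for the other two pieces at the crossing. Thus no crossover is active exactly when $\mathrm{bd}(h)$ consists of whole edges of $\Gamma^+$. The colorings in the claim are therefore those for which $\mathrm{bd}(h)$ is the drawing of $J\cup\{f_0\}$ for an $s$–$t$ join $J$, and every join occurs.

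For such a coloring, the active links of Step 2 have total bound $1-\varepsilon+\varepsilon c(J)$. The link of a label $u$ is active exactly when its gate crosses $\mathrm{bd}(h)$ an odd number of times. Since $f_0$ accounts for one crossing, this means that $u\in U_{\rm even}(J)$. □

**Claim 6.** *If the formula is satisfiable, then $\lambda(x(\ell))\ge\gamma$ for every $\ell$ with $0\le\ell\le b$. If it is unsatisfiable, then $\lambda(x(\ell))=0$ for some such $\ell$.*

*Proof.* In the satisfiable case take $J$ to be the path of Theorem 3(i). Then (5) equals $1-\varepsilon+\varepsilon\eta=1-\gamma$. Lemma 5 gives an inequality $I$ with

$$\sigma_I(x(\ell))=\ell(Z(h))\le b(Z(h))=1-\gamma .$$

In the unsatisfiable case, Theorem 3(ii) gives

$$\rho(U_{\rm even}(J))\ge1-\rho(L(J))\ge1-c(J)$$

for every join $J$, so (5) is at least 1. A coloring with an active crossover also has $b(Z(h))\ge1$, because crossovers have bound 1. Lemma 7 now applies. □

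### 6.2. Setting the Switches

Lemma 7 does not give an efficient way to compute $\ell$. We let the separation algorithm itself guide the search. Consider the polytope

$$Q=\{\ell:\ 0\le\ell\le b,\ \ \sigma_I(x(\ell))\ge1\text{ for all DP inequalities }I\}.$$

By Claim 6, $Q$ is empty if and only if the formula is satisfiable. It suffices to use inequalities without repeated dominoes. These have at most $3^n$ dominoes, so each constraint of $Q$ has polynomial encoding length. Given such a bound and a separation oracle, the ellipsoid method decides in oracle-polynomial time whether a polyhedron is empty (Grötschel et al. 1993, Theorem 6.4.1).

Let $\mathcal A$ be an algorithm for $\mathrm{DP}(\varepsilon,\gamma)$. Its behavior is unrestricted on inputs that break the promise, and we stop it if it exceeds its time bound. Run the ellipsoid method on $Q$, answering a query $\ell$ as follows.

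1. If $\ell$ violates one of the bounds $0\le\ell\le b$, return that bound.
2. Otherwise apply $\mathcal A$ to $x(\ell)$ and the planarizing set of Claim 4.
3. If the output is a DP inequality violated by $x(\ell)$, remove repeated dominoes in pairs and return the corresponding constraint of $Q$. Should that constraint not involve $\ell$, then $Q$ is empty, and we stop and report "satisfiable."
4. If there is no such output, stop and report "unsatisfiable."

If the ellipsoid method finishes, report "satisfiable" exactly when it finds $Q$ empty.

Every constraint returned is valid for $Q$ and is violated by the query, so the verdict of a completed run is correct. If the formula is satisfiable, then Lemma 4 and Claims 4 and 6 show that every input given to $\mathcal A$ is an instance of $\mathrm{DP}(\varepsilon,\gamma)$. Step 4 is then never reached, so its report is also correct. We have decided 3-SAT in polynomial time with polynomially many calls to $\mathcal A$, which completes the proof of Theorem 1. □

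The hard points have support graphs of maximum degree four, and the inequality supplied by Lemma 5 uses only dominoes of weight zero. The difficulty thus lies in assembling the dominoes, and it persists under any positive cutoff on domino weights, such as the one used by Cook et al. (2007) to prune their search.

These are worst-case results. We do not claim that the hard points occur as LP optima in a cutting-plane run, and the lower bound concerns algorithms that must return a DP inequality. We have not tested Algorithm 1 computationally, and its guarantee is informative only when the deleted value is less than 1.
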